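# Signed Importance Weights for Score Matching with Unlabelled Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion sampler can be trained on the forward KL divergence without target data by reweighting its own samples. In high dimension, standard importance weights need exponentially many samples, and with fewer they can erase a mode that the sampler already covers. We show that signed weights avoid this barrier. Suppose the sampler covers each of $k$ modes and no phase transition separates it from the target *within* a mode. Then $n^{O_k(\log n)}$ samples determine the target expectations of a broad class of observables and score matching losses, where $n$ is polynomial in the system size. Polynomially many suffice when the error per site is polynomially small. The weights use only the log-weights, with no mode labels, further simulation or mixing assumption. The main difficulty is that coexisting modes create zeros of the partition function, which defeat cumulant expansions and zero-free interpolation. We pass these zeros with a Schwarz lemma for sums of $k$ exponentials. We also prove a lower bound. For sufficiently accurate samplers, the optimal exponent grows as $2^{\Theta(k)}$, whereas with labels it does not depend on $k$.

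## 1 Introduction

Many problems in physics, chemistry and Bayesian inference require samples from a density $\pi\propto e^{-E}$ on $\mathbb R^d$ for which only the energy $E$ is available. Neural samplers learn to produce them from their own output [2, 3]. The forward KL divergence is an attractive objective because it penalizes missing modes, but it is an expectation under the unknown target.

Wang et al. [1] estimate this objective by applying self-normalized importance sampling (SNIS) to a replay buffer. They argue that the weights restore under-represented modes, and they leave open the bias–variance trade-off and the scaling to high dimension. This raises a basic question: *once a sampler visits every mode, how many of its samples are needed to train it as if target data were available?*

For ordinary importance sampling the answer is roughly $e^{\mathrm{KL}}$ [4], and errors in individual coordinates add up to a KL divergence of order $d$. For one mode there is a classical remedy: expand the free energy in cumulants [7] and truncate as in Barvinok's method [8]. That remedy needs a zero-free partition function. A sampler that covers several modes sits at a point of phase coexistence, where zeros can come within $O(1/d)$ of the expansion point.

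In this work we assume zero-freeness only for each unobserved mode separately. We prove that logarithmically many Taylor coefficients still determine the value of the sum, even beyond its zeros (Theorem 1). This lets us replace the exponential weight by a data-dependent polynomial of logarithmic degree. Quasi-polynomially many samples then suffice for forward KL training (Theorem 2 and Corollary 1).

The quasi-polynomial rate is optimal, and hidden modes have a large effect on it. A mode of negligible target mass can conceal information about the others, and each additional one roughly doubles the exponent in our lower bound (Theorem 3).

## 2 Background

**Problem Setup.** We observe independent samples $x_1,\dots,x_S$ from a proposal $Q$, with log-weights $\ell_s=\ell(x_s)$. The target is $P=e^\ell Q/Z$, where $Z=\mathbb E_Qe^\ell$. The sample may contain auxiliary variables, such as a diffusion path.

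The weights of [1], with one inner draw, have this form. Draw $x_t$ from the noised buffer density $q_t$, draw $y\sim\mathcal N(x_t,tI)$, and set $\ell=-E(y)-\log q_t(x_t)$. Under $P$, the variable $y$ has law $\pi$.

**Score Matching.** Let $\mathbb P_r$ and $\mathbb P_\theta$ be the true and learned reverse path measures for $x_t=x_0+\sqrt t\,\xi$, $t\in[t_0,T]$. Under the usual conditions for Girsanov's theorem [1, Proposition 1] and integration by parts [20],

$$\mathrm{KL}(\mathbb P_r\|\mathbb P_\theta)=\mathbb E_\pi f_\theta+\text{const},\qquad f_\theta(x)=\int_{t_0}^T\mathbb E_\xi\Big[\tfrac12\|s_\theta\|^2+\nabla\!\cdot s_\theta\Big](x+\sqrt t\,\xi,t)\,dt. \tag{1}$$

Evaluating $f_\theta$ requires no energy calls.

**Regular Modes.** Let $\Omega\subsetneq\mathbb C$ be a simply connected domain that contains $[0,1]$ and is symmetric about the real axis. Let $\tau$ be the conformal map from the unit disc $\mathbb D$ onto $\Omega$ with $\tau(0)=0$ and $\tau'(0)>0$. It is real and increasing on $(-1,1)$. For $n\ge1/\rho$, put

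$$\rho=\tau^{-1}(1),\qquad D=\frac{\log n}{\log(1/\rho)}\ge1 .$$

For the disc $\Omega=\{|z|<R\}$ we have $\rho=1/R$.

**Definition.** The pair $(Q,\ell)$ is *$(k,n,\Omega)$-regular* if $Q=\sum_ja_jQ_j$ is a mixture of at most $k$ probability measures such that:

- **Coverage:** $a_j\ge1/n$.
- **No transition within a mode:** on $\Omega$, the function $\mathbb E_{Q_j}e^{z\ell}$ has a holomorphic logarithm that vanishes at $0$ and is bounded by $n$.

A finite family $\mathcal F$ of real functions is *tame* if $\mathbb E_Q\max_{f\in\mathcal F}f^4\le n^4$ and

$$|\mathbb E_{Q_j}[fe^{z\ell}]|\le n\,|\mathbb E_{Q_j}e^{z\ell}|\qquad\text{for all }f\in\mathcal F,\ j,\ z\in\Omega .$$

All these expectations are assumed to converge absolutely. The decomposition of $Q$ is unknown to the algorithm. Section 5 verifies the conditions, with $n=d^{O(1)}$, for Gaussian and finite-range modes.

**Notations.** We write $\|h\|_r=\sup_{|\zeta|<r}|h(\zeta)|$, taking the maximum over coordinates for vectors. The $i$-th Taylor coefficient of $h$ at $0$ is $[\zeta^i]h$, and its order of vanishing there is $\operatorname{ord}h$.

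## 3 Methods

We describe the obstruction (Section 3.1), state the analytic tool (Section 3.2), construct the weights (Section 3.3) and give the lower bound (Section 3.4). Proofs are in Appendix A.

### 3.1 The Obstacle: Positive Weights and Zeros at Coexistence

Consider two disjoint modes, each of mass $1/2$ under both $Q$ and $P$. On the first, $\ell=0$. On the second, $Q_2=\mathcal N(0,I_d)$ and the target is $\mathcal N(\mathbf 1,I_d)$, so $\ell=\mathbf 1\cdot x-d/2$.

**Proposition 1.** *Let $S\le e^{d/64}$. With probability at least $1-e^{-d/64}-2^{-S}$:*

1. *SNIS gives the second mode total weight at most $e^{-d/5}$.*
2. *Any nonnegative weights that sum to one estimate the target mean of $1_{\{\text{mode }2\}}\,\mathbf 1\cdot x/d$ with error at least $1/4$.*

*Moreover, $\mathbb E_Qe^{z\ell}$ has a zero with $|z|\le4\pi/d$.*

Here SNIS destroys mode proportions that were already correct, and the cumulant series diverges long before $z=1$.

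### 3.2 Crossing the Zeros: A Schwarz Lemma for Sums of Exponentials

Under regularity, $\mathbb E_Q[fe^{\tau(\zeta)\ell}]$ has the form $\sum_jg_je^{\phi_j}$ with $g_j$ and $\phi_j$ bounded by $n$. The sum can have size $e^n$, so direct Taylor truncation can require degree of order $n$. The next theorem shows that $O_k(D)$ coefficients already control it.

**Theorem 1.** *For every $k\ge1$ and $\rho_0\in(0,1)$ there is a constant $A=A(k,\rho_0)\ge1$ with the following property. Let $\rho\le\rho_0$, $D\ge1$ and $n=\rho^{-D}$. Let $F=\sum_jg_je^{\phi_j}$ have at most $k$ terms, where $g_j,\phi_j$ are holomorphic and bounded by $n$ on $\mathbb D$, and $\phi_j(0)=0$.*

*If $\operatorname{ord}F\ge AD$, the indices can be partitioned so that, for every class $K$ and every $i\in K$,*

$$\text{(a)}\quad\max_{j\in K}\|\phi_j-\phi_i\|_{\sqrt\rho}\le AD,\qquad\qquad\text{(b)}\quad\Big\|\sum_{j\in K}g_je^{\phi_j-\phi_i}\Big\|_\rho\le\frac1n .$$

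*In particular, $|F(\rho)|\le\frac1n\sum_j|e^{\phi_j(\rho)}|$. Furthermore, there is $\rho_k>0$ for which one may take $A(k,\rho_k)=2^{k+3}$.*

No separation between the $\phi_j$ is assumed. The factor $2^k$ is optimal: Appendix A.4 shows that $A(k,\rho_0)\ge2^k/150$ for all $k\ge2$ and all $\rho_0$.

The proof moves inward through smaller and smaller discs and merges terms when their exponents become close. A Wronskian estimate shows that merging two terms at most doubles the growth exponent, up to an additive term.

### 3.3 From Taylor Coefficients to Signed Weights

Define real polynomials $B_i$ by $e^{\tau(\zeta)y}=\sum_iB_i(y)\zeta^i$. The weighting rule has four steps, with degrees and tolerances given in Appendix A.3.

1. Compute $\hat c_i=\frac1S\sum_sB_i(\ell_s)$ for $i=O_k(D)$.
2. Choose any bounded model $\hat M=\sum_j\hat a_je^{\hat\phi_j}$, with at most $k$ terms, that matches these coefficients.
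3. Find numbers $\mu_i$ such that $\sum_i\mu_i[\zeta^i]F\approx F(\rho)/\hat M(\rho)$ for every $F=\sum_jh_je^{\hat\phi_j}$ with bounded $h_j$.
4. Return $W_s\propto\sum_i\mu_iB_i(\ell_s)$, normalized to sum to one, and $\hat Z=\hat M(\rho)$.

**Theorem 2.** *For every $k$ and $\rho_0\in(0,1)$ there is $C=C(k,\rho_0)$ such that the following holds when $\rho\le\rho_0$. Let $(Q,\ell)$ be $(k,n,\Omega)$-regular, let $\mathcal F$ be tame, and let*

$$S\ge n^{CD}\log(2|\mathcal F|).$$

*The rule above uses only $(k,n,\Omega)$ and $\ell_1,\dots,\ell_S$. With probability at least $1-1/n$,*

$$\max_{f\in\mathcal F}\Big|\sum_sW_sf(x_s)-\mathbb E_Pf\Big|\le\frac1n,\qquad\Big|\frac{\hat Z}Z-1\Big|\le\frac1n .$$

*This remains true if each $\ell_s$ is perturbed by at most $n^{-CD}$. If $\rho$ is below a threshold depending only on $k$, one may take $C=C_04^k$ with an absolute constant $C_0$.*

For fixed $k$ and $\Omega$, the factor $n^{CD}$ is $n^{O(\log n)}$. It is polynomial when $\rho\le n^{-c}$. Combining the theorem with (1) gives a training guarantee with no realizability assumption.

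**Corollary 1.** *In the setting of Theorem 2, suppose that $P$ has marginal $\pi$ and that $\mathcal F=\{f_\theta:\theta\in\Theta\}$ is tame. With probability at least $1-1/n$, every minimizer $\hat\theta$ of $\sum_sW_sf_\theta(x_s)$ satisfies*

$$\mathrm{KL}(\mathbb P_r\|\mathbb P_{\hat\theta})\le\min_{\theta\in\Theta}\mathrm{KL}(\mathbb P_r\|\mathbb P_\theta)+\frac2n .$$

### 3.4 The Price of Hidden Labels

**Theorem 3.** *For every $k\ge2$ there is $D_0(k)$ with the following property. Let $R\ge2$, $D\ge D_0(k)$, $n=R^D$ and $\Omega=\{|z|<R\}$. Suppose an algorithm estimates $\mathbb E_Pf$ to within $1/20$, with probability at least $3/4$, for every $(k,n,\Omega)$-regular pair and every tame $f$. Then it needs at least*

$$n^{2^kD/2000}$$

*samples from $Q$. This holds even if $f$ is the indicator of one mode and the functions $\ell$ and $f$ are known exactly.*

For fixed $k\ge2$ and fixed bounded $\Omega$, the sample complexity is therefore $n^{\Theta(\log n)}$. For discs with $R$ and $D$ large in terms of $k$, it lies between $n^{c2^kD}$ and $n^{C4^kD}$, with absolute constants $c$ and $C$.

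If labels are observed, one can apply the case $k=1$, with $n^4$ in place of $n$, to each mode. Combining the results in proportion to the empirical frequency times $\hat Z_j$ costs $n^{O(D)}$ samples for any $k\le n$. The exponential dependence on $k$ thus comes entirely from the missing labels.

## 4 Related Works

**Importance Sampling.** General guarantees are governed by $\chi^2$ [5], by $e^{\mathrm{KL}}$ [4], or by the coverage profile of Block and Shetty [6]. All are exponential in $d$ for the example of Section 3.1. Monmarché [11] reweights clustered samples. For separated clusters, his limiting weights are proportional to the true ones times the exponential of minus the within-mode KL error. Lee and Santana-Gijzen [12] obtain polynomial bounds from warm starts, using further simulation and local mixing.

**Interpolation.** The case $k=1$ of Theorem 2 combines the ideas of [7, 8] with moment estimation, and we claim no novelty for it. Sums of phases and their zeros are studied in [9]. Algorithmic Pirogov–Sinai theory [10] handles coexistence by expanding each explicitly known phase separately. Theorem 1 uses only the coefficients of the sum.

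**Exponential Sums.** Theorem 1 is a quantitative relative of the theorems of Borel [13] and Cartan [14]. Bounding zeros through Wronskians is classical [15]. Turán–Nazarov inequalities [16] and recent extrapolation bounds [17] treat linear exponents, whereas our exponents and amplitudes are arbitrary bounded holomorphic functions. The duality in step 3 comes from optimal recovery [18], and the lower bound uses moment matching in the style of [19].

## 5 Examples

Assume $a_j\ge d^{-O(1)}$ throughout, and treat the label $j$ as an unobserved part of the sample.

**Proposition 2.** *The following pairs are regular, and the listed functions are tame, with $n=d^{O(1)}$.*

1. ***Gaussian modes.*** *Let $Q_j=\mathcal N(b_j,\Sigma_j)$, $\pi_j=\mathcal N(b_j',\Sigma_j')$ and $\ell=c_j+\log(d\pi_j/dQ_j)$. Suppose all covariance spectra lie in $[1/\Gamma,\Gamma]$, that $|b_j-b_j'|\le\Gamma\sqrt d$, and that $|b_j|,|c_j|\le d^{O(1)}$. Then $\Omega$ depends only on the constant $\Gamma$. Polynomials of fixed degree with coefficients at most $d^{O(1)}$ are tame. So is $\mathbb E_\xi h(x+\sqrt t\,\xi)$ for every measurable $|h|\le d^{O(1)}$ and every $t\ge d/\log d$.*

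2. ***Finite-range modes.*** *Under each $Q_j$, let $\ell=c_j+\sum_{\alpha=1}^d\ell_\alpha$ with $|c_j|\le d^{O(1)}$ and $|\ell_\alpha|\le\delta$. Suppose the $\ell_\alpha$ are functions of independent variables, and each shares variables with at most $\Delta$ others. Then $\Omega$ may be any disc about $0$ of radius $R\le d^{O(1)}$ with $2\le R\le1/(100\delta(\Delta+2))$. A sum of $d^{O(1)}$ terms is tame if each term is bounded by $1$ and shares variables with at most $\Delta$ of the $\ell_\alpha$.*

For Gaussian modes, Corollary 1 therefore applies on $t_0=d/\log d\le t\le d^{O(1)}$ to *any* finite class of networks with polynomially bounded values and divergences. This range contains the scale $t\asymp d$ at which modes a distance $\sqrt d$ apart become distinguishable.

For finite-range modes with bounded $\Delta$ and $\delta=d^{-c}$, polynomially many samples suffice, although the KL divergence can be of order $d^{1-2c}$.

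In practice one computes the log-ratio of the two full mixture densities. It differs from $\ell$ by $\log Q(j\mid x)-\log P(j\mid x)$. If this difference is at most $n^{-CD}$ outside a set of $Q$-probability $1/(nS)$, Theorem 2 applies with failure probability $2/n$. Exponentially small overlap between modes is therefore harmless.

## 6 Conclusions and Limitations

For a fixed number of regular modes, coverage is enough to recover forward KL training from quasi-polynomially many of the sampler's own samples. Negative weights are necessary, and so is an exponent that grows exponentially with the number of hidden modes.

The results concern samples and energy evaluations. We do not bound the arithmetic cost of steps 2 and 3, and the constants $A(k,\rho_0)$ and $\rho_k$ come from a compactness argument. The method does not find unvisited modes, and tameness is not established for arbitrary networks at low noise. The lower bound is for the whole regular class, not for each example in Section 5. A gap between $2^k$ and $4^k$ remains in the statistical exponent.

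## A Proof Collections

### A.1 Proof of Proposition 1

With probability at least $1-Se^{-d/32}$, every sample in the second mode has $\mathbf 1\cdot x\le d/4$, and hence weight at most $e^{-d/4}$. With probability $1-2^{-S}$, some sample lies in the first mode and has weight $1$. This proves claim 1. On the same event the observable in claim 2 is at most $1/4$ at every sample, while its target mean is $1/2$.

Finally, $\mathbb E_Qe^{z\ell}=\frac12(1+e^{dz(z-1)/2})$ vanishes when $z(z-1)=2\pi i/d$. The two roots sum to $1$ and their product has modulus $2\pi/d$. The smaller therefore has modulus at most $4\pi/d$. ∎

### A.2 Proof of Theorem 1

For a holomorphic vector $h\not\equiv0$, Hadamard's theorem says that $\log\|h\|_r$ is convex in $\log r$. Let $\sigma(h,r)$ be its left slope. For $r<R$,

$$\operatorname{ord}h\le\sigma(h,r)\le\frac{\log(\|h\|_R/\|h\|_r)}{\log(R/r)}\le\sigma(h,R). \tag{2}$$

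Write $\psi_{ij}=\phi_i-\phi_j$.

**Conventions.** We work with sequences of instances indexed by $\nu$, and suppress the index. Limits are taken along a fixed nonprincipal ultrafilter, so they always exist in $[-\infty,\infty]$. Statements are asserted for a set of $\nu$ in the ultrafilter. In particular, finite choices such as partitions may be taken independent of $\nu$.

For $x\ge0$, we write $x=O(D)$ if $\lim x/D<\infty$, and $x=\omega(D)$ otherwise. For fixed $r$, put

$$v(h,r)=\lim D^{-1}\log\|h\|_r .$$

We use two settings. In both, "large" refers to functions with $\psi(0)=0$.

- **Disc.** Functions are holomorphic on $\mathbb D$. We call $h$ *moderate* if $v(h,r)<\infty$ for all $r<1$. We call $\psi$ *large* if $\|\psi\|_r=\omega(D)$ for some $r<1$.
- **Plane.** Functions are holomorphic on discs whose radii tend to infinity. We call $h$ *moderate* if $\deg h:=\limsup_{r\to\infty}v(h,r)/\log r<\infty$. We call $\psi$ *large* if $\|\psi\|_1\ge D$. The Schwarz lemma then gives $\|\psi\|_r\ge rD$ for $r\ge1$.

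Moderate functions are closed under sums, products and derivatives. In the plane, the degree of a sum is at most the larger degree, the degree of a product is at most the sum of the degrees, and $\deg h'\le\deg h$.

If $h$ is moderate and $v(h,r)=-\infty$ at one radius, convexity gives the same at every radius. We then call $h$ *negligible*.

**Lemma 1.** *In either setting, let $a,b$ be moderate and non-negligible, and let $\psi$ be moderate and large. Then $w=ab'-a'b+\psi'ab$ is non-negligible.*

*Proof.* We first recall a minimum modulus bound. Suppose $\|h\|_R\le e^H$ and $\|h\|_r\ge e^{-H}$, and let $I$ be the middle third of $(r,R)$. Then

$$\frac1{|I|}\int_I\Big(H-\log\min_{|\zeta|=t}|h|\Big)dt\le CH, \tag{3}$$

where $C$ depends only on $r/R$.

To see this, take $R=1$ and choose $|\zeta_0|\le r$ with $|h(\zeta_0)|\ge e^{-H}$. Factor $e^{-H}h$ into a Blaschke product and a zero-free function bounded by $1$. Harnack's inequality bounds the contribution of the zero-free factor. A Blaschke factor $b_\alpha$ has modulus at least $|t-|\alpha||/(1-t|\alpha|)$ on $|\zeta|=t$. It therefore contributes at most $C(1-|\alpha|)\le-C'\log|b_\alpha(\zeta_0)|$. Summing over the factors gives (3).

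Now fix $r<R$ and a constant $H\ge1$ such that both $a$ and $b$ satisfy these hypotheses with $HD$ in place of $H$. By (3), there is a circle $|\zeta|=t\in I$ on which

$$e^{-2CHD}\le|a|,|b|\le e^{HD}.$$

Suppose $w$ is negligible. Then $w/(ab)$, the logarithmic derivative of $be^\psi/a$, tends to $0$ uniformly on this circle. Hence $\operatorname{Re}\psi+\log|b/a|$ oscillates by at most $1$ there. Since $\operatorname{Re}\psi$ has mean zero on the circle, it is at most $C'HD$. The Borel–Carathéodory inequality gives

$$\|\psi\|_r\le C''HD,$$

where $C''$ depends only on $r/R$.

In the disc, this contradicts largeness for a suitable $r$. In the plane, take $R=2r$ and $H=O(\log r)$. We obtain $r=O(\log r)$, which is false for large $r$. ∎

**Lemma 2.** *In either setting, let $g_1,\dots,g_\kappa$ be moderate and not all negligible. Let the $\phi_j$ be moderate, vanish at $0$, and have pairwise large differences. Suppose $\|\phi_j\|_{r_0}=O(D)$ for some $r_0<1$. Put $H=\sum_jg_je^{\phi_j}$. Then $v(H,r)>-\infty$ for all $r\le r_0/2$.*

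*In the plane, suppose also that $\deg g_j\le\alpha$ and $\deg\phi_j\le\beta$, with $\alpha,\beta\ge0$. Then there is a constant $c$ such that*

$$v(H,r)\ge\Big(\kappa\alpha+\tbinom\kappa2\beta+\kappa-1\Big)\log r-c\qquad(r\le r_0/2).$$

*Proof.* Terms with negligible $g_j$ are $e^{-\omega(D)}$ on the disc of radius $r_0$, so we may delete them. Reducing $\kappa$ only strengthens the bound. Put $F_j=g_je^{\phi_j}$ and

$$w=e^{-\sum_j\phi_j}\operatorname{Wr}(F_1,\dots,F_\kappa)=\det\big[(\partial+\phi_j')^ig_j\big]_{0\le i<\kappa,\ 1\le j\le\kappa}.$$

This function is moderate. We claim it is non-negligible, by induction on $\kappa$; the case $\kappa=1$ is immediate. By Lemma 1, $\operatorname{Wr}(F_1,F_j)=w_je^{\phi_1+\phi_j}$ with $w_j$ moderate and non-negligible. The classical identity

$$\operatorname{Wr}\big(\operatorname{Wr}(F_1,F_2),\dots,\operatorname{Wr}(F_1,F_\kappa)\big)=F_1^{\kappa-2}\operatorname{Wr}(F_1,\dots,F_\kappa)$$

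and the induction hypothesis show that $g_1^{\kappa-2}w$ is non-negligible. Hence so is $w$.

The Wronskian is unchanged when $F_1$ is replaced by $H$. Its other columns, and $e^{-\sum_j\phi_j}$, are bounded by $e^{O(D)}$ on the disc of radius $r_0/2$. Cauchy's estimate for the first column gives

$$v(w,r/2)\le v(H,r)+(\kappa-1)\log(1/r)+c,$$

with $c$ independent of $r$. This proves the first assertion.

In the plane, the determinant formula gives $\deg w\le\kappa\alpha+\binom\kappa2\beta$. Convexity gives $v(w,r)\ge v(w,1)+(\deg w)\log r$ for $r\le1$. The second assertion follows. ∎

**Lemma 3.** *Let $G=(G_1,\dots,G_k)\not\equiv0$ and $\phi_1,\dots,\phi_k$ be holomorphic near the closed unit disc, with $\phi_j(0)=0$. Let $\alpha,\beta\ge0$. Suppose that $\lim\sigma(G,1)/D\le\alpha$ and that, for all $i\ne j$,*

$$\lim\sigma(\psi_{ij},1)/D\le\beta,\qquad\|\psi_{ij}\|_r=\omega(D)\quad\text{for every fixed }r\in(0,1].$$

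*Then $\lim D^{-1}\operatorname{ord}\sum_jG_je^{\phi_j}\le2^{k-1}(\alpha+\beta+2)$.*

*Proof.* We use induction on $k$. The case $k=1$ is (2).

For $k\ge2$, choose $t$ with $\min_{i\ne j}\|\psi_{ij}\|_t=D$. Then $t\to0$. Rescale the variable so that $t$ becomes $1$, and divide $G$ by its norm at that radius. We are now in the plane setting. All differences $\psi_{ij}$ are large, some $G_j$ is non-negligible, and $\deg G_j\le\alpha$ by (2).

Write $i\sim j$ if $\|\psi_{ij}\|_r=O(D)$ for some fixed $r>0$. This is an equivalence relation. By the choice of $t$, its largest class has size $\kappa\ge2$. Fix $r_0<1$ that works for all equivalent pairs. By (2), such pairs have $\deg\psi_{ij}\le\beta$.

Choose a representative $i_K$ of each class and form the *class sums*

$$H_K=\sum_{j\in K}G_je^{\phi_j-\phi_{i_K}}.$$

The vector $H=(H_K)$ satisfies $v(H,r_0)<\infty$. Apply Lemma 2 to a class containing a non-negligible $G_j$, and then apply (2) between $r$ and $r_0$. For a sufficiently small fixed $r$,

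$$\lim\sigma(H,r)/D\le\alpha':=\kappa\alpha+\tbinom\kappa2\beta+\kappa .$$

Rescale $r$ to $1$. The sum $\sum_KH_Ke^{\phi_{i_K}}$ has the same vanishing order as the original sum and has at most $k-\kappa+1$ terms. It satisfies the hypotheses with $(\alpha',\beta)$, because representatives are inequivalent and slopes are nondecreasing in the radius. Finally,

$$\alpha'+\beta+2=\kappa\alpha+\Big(\tbinom\kappa2+1\Big)\beta+\kappa+2\le2^{\kappa-1}(\alpha+\beta+2),$$

which completes the induction. ∎

**Small $\rho$.** Suppose no $\rho_k$ exists. Then there are counterexamples with $A=2^{k+3}$ and $\rho\to0$. Put

$$t_{ij}=\sup\{t\le1:\|\psi_{ij}\|_t\le D\},\qquad s_{ij}=\lim\frac{\log t_{ij}}{\log\rho}.$$

Call $s>0$ *generic* if it differs from every $s_{ij}$. For generic $s$ there are two possibilities.

- If $s_{ij}<s$, then $\|\psi_{ij}\|_{\rho^s}\le D$.
- If $s_{ij}>s$, the Schwarz lemma gives $\|\psi_{ij}\|_{r\rho^s}\ge Dr\rho^s/t_{ij}=\omega(D)$ for every fixed $r>0$.

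Hence $s_{ij}<s$ is an equivalence relation. Let $G^s$ be its vector of class sums, with least indices as representatives, and set

$$U(s)=\lim\frac{\log\|G^s\|_{\rho^s}}{\log n}.$$

Merging classes or changing representatives increases norms by a factor of at most $ke^D=n^{o(1)}$. So $U\le1$, and $U$ is nonincreasing on generic points.

If $U(s)<-1$ for some generic $s<1/2$, that partition satisfies (a) and (b), which is a contradiction. Thus $|U|\le1$ at all generic points of $(1/4,1/2)$.

Choose finitely many disjoint closed intervals of generic points in $(1/4,1/2)$, with total length at least $2/9$. On one of them, say $[s',s]$, the function $U$ drops by at most $9(s-s')$. By (2),

$$\lim\sigma(G^s,\rho^s)/D\le9 .$$

Distinct representatives satisfy $\|\psi_{ij}\|_{\rho^s}\ge1$ and $\|\psi_{ij}\|_1\le2n$. Hence $\lim\sigma(\psi_{ij},\rho^s)/D\le1/s\le4$. Lemma 3, applied on the disc of radius $\rho^s$, gives

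$$\lim\operatorname{ord}F/D\le15\cdot2^{k-1}<2^{k+3},$$

which is again a contradiction.

**General $\rho$.** Suppose no $A(k,\rho_0)$ exists, and take counterexamples with $A=\nu\to\infty$. By the previous case, $\rho\in[\rho_k,\rho_0]$. Thus $\log n=O(D)$, and all $g_j,\phi_j$ are moderate in the disc setting.

First merge the indices whose difference $\psi_{ij}$ is not large. This is an equivalence relation, its class sums are moderate, and it satisfies (a). If all class sums were negligible, it would also satisfy (b). So $F=\sum_jG_je^{\phi_j}$, where the $G_j$ are moderate and not all negligible, and the remaining differences are all large.

Next merge the indices with $\|\psi_{ij}\|_r=O(D)$ for some fixed $r>0$. As in Lemma 3, fix a common $r_0$ and let $H$ be the vector of class sums. Lemma 2 and (2) give $\sigma(H,r_0/2)=O(D)$.

Differences of distinct representatives are $\omega(D)$ on every fixed disc and at most $2n$ on $\mathbb D$. By (2), their slopes at $r_0/2$ are also $O(D)$. Lemma 3 now gives $\operatorname{ord}F=O(D)$, contradicting $\operatorname{ord}F\ge\nu D$. ∎

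### A.3 Proof of Theorem 2

We may assume $n\ge100$. Otherwise replace $n$ by a power depending only on $\rho_0$, which preserves the hypotheses and strengthens the conclusion. Add the constant function $1$ to $\mathcal F$. By assumption,

$$M(\zeta):=\mathbb E_Qe^{\tau(\zeta)\ell}=\sum_ja_je^{\phi_j},\qquad F_f(\zeta):=\mathbb E_Q[fe^{\tau(\zeta)\ell}]=\sum_ja_jg_{f,j}e^{\phi_j},$$

where $|\phi_j|,|g_{f,j}|\le n$ on $\mathbb D$. We have $Z=M(\rho)$, $\mathbb E_Pf=F_f(\rho)/M(\rho)$ and $|\mathbb E_Pf|\le n$. Set

$$m_1=\lceil6A(2k,\rho_0)D\rceil,\qquad n_2=n^5e^{m_1},\qquad D_2=\frac{2\log n_2}{\log(1/\rho)},$$

$$m_2=\lceil A(k,\sqrt{\rho_0})D_2\rceil,\qquad m=\max(m_1,m_2),\qquad\eta=n^{-4m-7}.$$

Since $D_2=10D+2m_1/\log(1/\rho)$, we have $m=O_{k,\rho_0}(D)$. If $\rho_0$ is small enough in terms of $k$, then $D_2\le11D$ and $m=O(4^kD)$ with an absolute constant.

Write $[F]_l=\max_{i<l}|[\zeta^i]F|$. We use the following fact twice. Suppose $|\phi|\le n$ on $\mathbb D$ and $\phi(0)=0$, and let $p$ be the Taylor polynomial of $Fe^{-\phi}$ of degree less than $l$. Then

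$$\operatorname{ord}(F-pe^\phi)\ge l,\qquad\|p\|_1\le el^2n^l[F]_l\le n^{4l}[F]_l . \tag{4}$$

Indeed, $\|\phi\|_{1/n}\le1$ by the Schwarz lemma, so $|[\zeta^i]e^{-\phi}|\le en^i$.

**Step 1: estimating coefficients.** Put $\gamma=\|\tau\|_{1/(10n)}$. Koebe's growth theorem states that

$$\frac{|\zeta|}{(1+|\zeta|)^2}\le\frac{|\tau(\zeta)|}{\tau'(0)}\le\frac{|\zeta|}{(1-|\zeta|)^2}.$$

It gives $\tau'(0)\le4/\rho\le4n$, then $\gamma\le1/2$ and $4\gamma\le|\tau(\pm1/n)|$. Consequently,

$$\mathbb E_Qe^{4\gamma|\ell|}\le M(1/n)+M(-1/n)\le2e .$$

Cauchy's estimate gives $|B_i(y)|\le(10n)^ie^{\gamma|y|}$. It also shows that perturbing $y$ by at most $\epsilon\le1$ changes $B_i(y)$ by at most $\epsilon$ times this bound.

Let $\hat c_i(f)=\frac1S\sum_sf(x_s)B_i(\ell_s)$, computed from log-weights perturbed by at most $\epsilon$. Without perturbation its mean is $[\zeta^i]F_f$. The envelope $\max_f|f|\,(10n)^ie^{\gamma|\ell|}$ has $L^2(Q)$ norm at most $(10n)^{i+1}$. Symmetrization and the maximal inequality for Rademacher sums yield

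$$\mathbb E\max_f\big|\hat c_i(f)-[\zeta^i]F_f\big|\le(10n)^{i+1}\Big(2\sqrt{2\log(2|\mathcal F|)/S}+\epsilon\Big).$$

Take $CD$ to be at least a large absolute multiple of $m$. By Markov's inequality, with probability at least $1-1/n$ all these errors are at most $\eta/2$ for $i<m$. We work on this event.

For use in the next step, round the $\hat c_i(1)$ to multiples of $\eta/2$. The choices below then depend on countably many inputs, so they are measurable. If any step is undefined, the rule returns uniform weights and $\hat Z=1$.

**Step 2: fitting a model.** Choose $\hat M=\sum_j\hat a_je^{\hat\phi_j}$, with at most $k$ terms, whose first $m_1$ coefficients are within $\eta$ of the rounded values. We require $\hat a_j\in[1/n,1]$. We also require each $\hat\phi_j$ to be holomorphic and bounded by $n$ on $\mathbb D$, real on $(-1,1)$, and zero at $0$. The true $M$ is a valid choice, and any valid choice has $[M-\hat M]_{m_1}\le2\eta$.

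By (4), there is $p$ with $\|p\|_1\le n^{-6}$ such that $M-\hat M-pe^{\phi_1}$ vanishes to order at least $m_1$. Absorb $p$ into the first amplitude, and apply Theorem 1 with $2k$ terms and $n^6$ in place of $n$.

By (b) at $\zeta=0$, a class containing only true modes would have total mass at most $2n^{-6}$. This violates coverage. So by (a), each true mode $j$ has a fitted partner $j'$ with $\|\phi_j-\hat\phi_{j'}\|_{\sqrt\rho}\le m_1$. Hence, for every $f\in\mathcal F$,

$$F_f=\sum_jh_je^{\hat\phi_j}\quad\text{for some }h\text{ with }\|h\|_{\sqrt\rho}\le ne^{m_1}. \tag{5}$$

The bound at $\zeta=\rho$ in Theorem 1, together with $a_j,\hat a_j\ge1/n$, gives

$$|M(\rho)-\hat M(\rho)|\le2n^{-5}\big(M(\rho)+\hat M(\rho)\big).$$

Thus $\hat Z/Z$ and $Z/\hat Z$ are both within $n^{-4}$ of $1$.

**Step 3: duality.** Let $h$ be any bounded holomorphic vector on $|\zeta|<\sqrt\rho$, and put $F_h=\sum_jh_je^{\hat\phi_j}$. Use (4) with $l=m_2$ to subtract $pe^{\hat\phi_1}$ from $F_h$.

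Normalize the amplitudes and apply Theorem 1 in the variable $\zeta/\sqrt\rho$, with parameters $(\sqrt\rho,D_2,n_2)$. Since $\sum_je^{\hat\phi_j(\rho)}\le n\hat Z$, we obtain

$$\frac{|F_h(\rho)|}{\hat Z}\le\frac n{n_2}\|h\|_{\sqrt\rho}+2n\|p\|_1\le\frac n{n_2}\|h\|_{\sqrt\rho}+2n^{4m_2+1}[F_h]_{m_2}.$$

By the Hahn–Banach theorem, a linear functional dominated by a sum of two seminorms splits into two functionals, one dominated by each. Hence there are numbers $\mu_i$, depending only on the fitted model, with $\sum_i|\mu_i|\le2n^{4m_2+1}$ and

$$\Big|\frac{F_h(\rho)}{\hat Z}-\sum_{i<m_2}\mu_i[\zeta^i]F_h\Big|\le\frac n{n_2}\|h\|_{\sqrt\rho}\qquad\text{for all }h. \tag{6}$$

Replace each $\mu_i$ by its real part. This preserves (6) whenever $F_h$ has real coefficients.

**Step 4: the weights.** Put $\tilde W_s=\frac1S\sum_i\mu_iB_i(\ell_s)$, so that $\sum_s\tilde W_sf(x_s)=\sum_i\mu_i\hat c_i(f)$. Consider the four numbers

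$$\sum_i\mu_i\hat c_i(f),\qquad\sum_i\mu_i[\zeta^i]F_f,\qquad\frac{F_f(\rho)}{\hat Z},\qquad\mathbb E_Pf .$$

Consecutive ones differ by at most $n^{-3}$. The first comparison follows from Step 1, the second from (5) and (6), and the third from Step 2.

Taking $f=1$ shows that $|\sum_s\tilde W_s-1|\le3n^{-3}$. After normalization, the error is at most $3n^{-3}(1+n)/(1-3n^{-3})\le1/n$. ∎

### A.4 Proof of Theorem 3

**An interpolation bound.** For $M\ge1$ and any power series $G=\sum_iG_iy^i$, there are polynomials $p,q$ of degree less than $M$ such that

$$p+qe^y=G+O(y^{2M}),\qquad|p_a|,|q_a|\le(12M)^{2M}\max_{i<2M}|G_i| . \tag{7}$$

To prove this, define the linear functional $L(x^i)=i!\,G_i$ on polynomials of degree less than $2M$. Hermite interpolation at $0$ and $1$ gives

$$L(V)=\sum_{a<M}\big(p_aV^{(a)}(0)+q_aV^{(a)}(1)\big).$$

Here $p_a=L(H_a)$ and $q_a=(-1)^aL(H_a(1-\cdot))$, where

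$$H_a(x)=\frac{x^a}{a!}(1-x)^M\sum_{l<M-a}\binom{M-1+l}{l}x^l .$$

Taking $V=x^i$ gives the expansion in (7). The coefficients of $H_a(x)$ and $H_a(1-x)$ have $\ell^1$ norm at most $32^M$, and $32^M(2M)!\le(12M)^{2M}$.

**Doubling the vanishing order.** For a power series in $u$, put $\|h\|_*=\sum_i|h_i|4^i$. This norm is submultiplicative. Let

$$u_1=e^{1/R}-1\in[1/R,1],\qquad m_0=\lfloor D/12\rfloor,\qquad\psi=(u/u_1)^{m_0}.$$

Then $\|\psi\|_*\le(4R)^{m_0}\le n^{1/4}$. Start from $F_0=e^\psi-1$ and $\lambda_0=R$. We maintain

$$\operatorname{ord}F_j\ge m_j,\qquad|[u^i]F_j|\le(2\lambda_j)^i\quad\text{for all }i. \tag{8}$$

Given $F_j$, put

$$M=\lceil(1-1/k)m_j\rceil,\qquad m_{j+1}=2M,\qquad\lambda_{j+1}=(10^5k\,m_j^2\lambda_j)^k .$$

Apply (7) to $-F_j$ in the variable $y=-\lambda_{j+1}u$. This gives real polynomials $p_{j+1}(u)$ and $q_{j+1}(u)$ such that

$$F_{j+1}=F_j+p_{j+1}+q_{j+1}e^{-\lambda_{j+1}u}$$

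vanishes to order at least $m_{j+1}$. Their $*$-norms are at most

$$M(4\lambda_{j+1})^{M-1}(12M)^{2M}\Big(\frac{2\lambda_j}{\lambda_{j+1}}\Big)^{m_j}\le\big(2304\,m_j^2\lambda_j\lambda_{j+1}^{-1/k}\big)^{m_j}\le\frac1{40k}.$$

This also preserves the coefficient bound in (8).

After $k-2$ steps we obtain

$$F=e^\psi-1+p+\sum_{j=1}^{k-2}q_je^{-\lambda_ju},\qquad\|p\|_*\le1/40 .$$

Write $m=m_{k-2}$. Each $\lambda_j$ is at most $(RD)^{O_k(1)}$. So for $D\ge D_0(k)$,

$$\lambda_j\le n^{1/100},\qquad2^kD\ge m\ge2^{k-2}m_0/e\ge2^kD/150 .$$

Define two lists of $k-1$ exponents:

$$\mathcal H_1=\{\psi\}\cup\{\log(1+q_j)-\lambda_ju\}_j,\qquad\mathcal H_0=\{\log(1-p)\}\cup\{-\lambda_ju\}_j .$$

Each exponent has $*$-norm at most $n^{1/4}$. Put $\Sigma_\iota=\sum_{h\in\mathcal H_\iota}e^h$ for $\iota\in\{0,1\}$. Then $F=\Sigma_1-\Sigma_0$, and

$$\Sigma_0(0)=\Sigma_1(0)=:a\in[0.9,\,1.1k],\qquad\Sigma_1(u_1)\ge e,\qquad\Sigma_0(u_1)\in[0.9,\,1.1].$$

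With $u=e^\zeta-1$, the $k$-term sum $F$ exceeds $1$ at $\zeta=1/R$, while its exponentials sum to less than $4$ there. This proves the bound $A(k,\rho_0)\ge2^k/150$ stated after Theorem 1.

**Two probability laws.** Substitute $u=w-1$ and write each exponent as $h=\sum_lh^{(l)}w^l$. Then $\sum_l|h^{(l)}|3^l\le\|h\|_*$. Put

$$b(w)=n^{3/4}(w-1)+\sum_{h\in\mathcal H_0\cup\mathcal H_1}\sum_{l\ge1}|h^{(l)}|(w^l-1).$$

Let $h(0)$ denote the value at $u=0$. Each function $b+h-h(0)$ is a nonnegative combination of the functions $w^l-1$. Its exponential is therefore the generating function of a compound Poisson law on $\mathbb N$.

Take the sample space $\mathbb N\cup\{*\}$. Under hypothesis $\iota$, give the law attached to $h\in\mathcal H_\iota$ the mass $e^{h(0)}/(2a)$, and give the point $*$ mass $1/2$. Let $f$ be the indicator of $*$. Set

$$\ell(x)=x/R\quad(x\in\mathbb N),\qquad\ell(*)=b(e^{1/R})+\log\big(\Sigma_0(u_1)/a\big).$$

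For $|z|<R$, the number $w=e^{z/R}$ has modulus less than $3$. So the log moment generating functions of the first $k-1$ modes are bounded by $5n^{3/4}$. That of the last is bounded by $R|\ell(*)|\le n$. Both instances are therefore regular, and $f$ is tame.

Under hypothesis $0$ we have $\mathbb E_Pf=1/2$. Under hypothesis $1$ we have $\mathbb E_Pf\le1/3$. An estimate within $1/20$ distinguishes the two.

**Indistinguishability.** The difference of the two laws has generating function $e^bF/(2a)$. On the circle $|w|=1+1/n$, the identity $2(\operatorname{Re}w-1)=|w|^2-1-|u|^2$ gives

$$|e^b|\le\exp\big(2-n^{3/4}|u|^2/2\big).$$

There are two cases on this circle.

- If $|u|\le n^{-1/8}$, then (8) gives $|F|\le2n^{-m/10}$.
- Otherwise, $|e^bF|\le2k\exp(2-\sqrt n/2+n^{1/4})\le n^{-m/10}$, because $m\log n=O_k(\log^2n)$.

By Cauchy's estimate, the coefficients of the difference have $\ell^1$ norm $O(n^{1-m/10})$. This is at most $n^{-m/11}$ when $D\ge D_0(k)$.

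Hence $S$ samples give total variation distance at most $Sn^{-m/11}/2$ between the hypotheses. Success probability $3/4$ under both requires distance at least $1/2$. Therefore $S\ge n^{m/11}\ge n^{2^kD/2000}$. ∎

### A.5 Proof of Proposition 2

**Gaussian modes.** Drop the index $j$. Put $\epsilon=1/(2\Gamma^2)$ and

$$\Omega=\{-\epsilon<\operatorname{Re}z<1+\epsilon,\ |\operatorname{Im}z|<\epsilon\}.$$

On $\Omega$, the complex symmetric matrix $A_z=(1-z)\Sigma^{-1}+z\Sigma'^{-1}$ is bounded and has real part at least $I/(2\Gamma)$. Its eigenvalues lie in a fixed compact subset of the right half-plane, and $\|A_z^{-1}\|\le2\Gamma$. The Gaussian integral formula then gives a holomorphic logarithm of $\mathbb E_{Q_j}e^{z\ell}$ bounded by $d^{O(1)}$.

The normalized tilted measure is a complex Gaussian with covariance $A_z^{-1}$ and mean $b+zA_z^{-1}\Sigma'^{-1}(b'-b)$. Wick's formula bounds its moments of fixed degree by $d^{O(1)}$.

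The imaginary part $y$ of this mean satisfies $|y|^2=O(d)$. After convolution with $\mathcal N(0,tI)$, the precision matrix is $B_1+iB_2=t^{-1}I+O(t^{-2})$. The resulting complex density has $L^1$ norm

$$\frac{|\det(B_1+iB_2)|^{1/2}}{(\det B_1)^{1/2}}\exp\Big(\tfrac12y^\top(B_1+B_2B_1^{-1}B_2)y\Big)=e^{O(d/t)}.$$

This is $d^{O(1)}$ for $t\ge d/\log d$. The fourth moment condition is immediate for both kinds of function.

**Finite-range modes.** We use the Kotecký–Preiss criterion [21]. A finite polymer partition function is nonzero if, for every polymer $T$,

$$\sum_{T'\text{ incompatible with }T}|w(T')|e^{|T'|}\le|T| .$$

Let complex random variables $u_\alpha$ have a dependency graph of degree at most $\Delta+1$, and suppose

$$|u_\alpha|\le u_0:=\frac1{2e^2(\Delta+2)}.$$

Then $\mathbb E\prod_\alpha(1+u_\alpha)$ is a polymer partition function. Its polymers are the connected sets $T$, with $w(T)=\mathbb E\prod_{\alpha\in T}u_\alpha$. Two polymers are incompatible if they meet or are adjacent.

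At most $(e(\Delta+1))^{l-1}$ connected sets of size $l$ contain a given vertex. The sum in the criterion is therefore at most $|T|(\Delta+2)\cdot2eu_0\le|T|$, and the expectation is nonzero.

For $|z|<2R$, apply this with $u_\alpha=e^{z\ell_\alpha}-1$ and one additional variable $uh$, where $h$ is a term of $f$ and $|u|\le u_0$. We obtain

$$\mathbb E_{Q_j}e^{z\ell}+u\,\mathbb E_{Q_j}[he^{z\ell}]\ne0\qquad\text{for all }|u|\le u_0 .$$

Hence $\mathbb E_{Q_j}e^{z\ell}\ne0$ and $|\mathbb E_{Q_j}[he^{z\ell}]|\le|\mathbb E_{Q_j}e^{z\ell}|/u_0$. Since we may assume $\Delta\le d$, summing over the terms of $f$ gives tameness.

Finally, the real part of $\log\mathbb E_{Q_j}e^{z\ell}$ is at most $2R(|c_j|+\delta d)$ on $|z|<2R$. The Borel–Carathéodory inequality bounds its modulus by $4R(|c_j|+\delta d)=d^{O(1)}$ on $|z|<R$. ∎
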